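\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{note}[prop]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ras}{\mathbb{R}_{\geq0}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\HF}{\mathbb{K}}
\newcommand{\Class}{\mathcal{C}}

\title{\LARGE\bf A short proof for the combination of backstepping
with a local stabilizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider cascade systems whose perturbations depend on the input and are
bounded uniformly in it. Stein Shiromoto, Andrieu and Prieur gave conditions
under which a backstepping controller brings the state close to a compact set.
If this set lies inside a region handled by a local stabilizer, a hysteresis
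between the two controllers makes the origin globally asymptotically stable.
We give a shorter proof of this theorem. It uses a Lyapunov function that
vanishes exactly on the compact set, so that the global controller follows
from one inequality, with no gain to tune. As in the original proof, the lower
threshold of the hysteresis must exceed the maximum of the local Lyapunov
function on the compact set. The original statement omits this condition, and
a planar example shows that it is false without it.
\end{abstract}

\section{Introduction}

Backstepping is one of the standard ways to stabilize a nonlinear cascade (see
e.g.\ \cite{KKK,PAC}). In its usual form it selects the input so as to cancel
some terms in the derivative of a Lyapunov function. When these terms depend
on the input themselves, the cancellation becomes an implicit equation, which
may have no continuous solution.

For perturbations that are bounded uniformly in the input, Stein Shiromoto,
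Andrieu and Prieur \cite{SAP11} avoid this equation by using two controllers.
The first one drives every solution close to a compact set $\A$. The second
one is a given local stabilizer whose basin of attraction contains $\A$. They
are joined by a hysteresis, following \cite{Prieur} (see also \cite{GST}). The
journal version \cite{SAP13} allows the local stabilizer to be hybrid and
builds the first controller in the same way. These two papers contain the only
proofs that we know.

Most of the work in both proofs goes into the first controller. They use
$V_1+kz^2$, where $V_1$ is a Lyapunov function for the first subsystem and $z$
is the backstepping error. The weight $k$ is chosen so that some sublevel set
lies near $\A$. An integral Taylor formula, a cancellation and Young's
inequality then give a first, large attractor. Finally, a Lipschitz estimate
on this attractor and a large enough gain reduce it to the chosen sublevel
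set.

The proof given here needs none of these steps. We truncate $V_1$ so as to get
a function $W$ whose zero set is $\A$. Its small sublevel sets are then close
to $\A$ with no weight to choose. Moreover, the sign of its derivative has to
be checked only where $z=0$, and there it is read off from the assumptions.

The tools are classical. Checking a Lyapunov inequality only where the
coefficient of the input vanishes is the principle of control Lyapunov
functions \cite{Artstein,Sontag}, applied to cascades in \cite{PAC} and, with
disturbances, in \cite{TP}. Our feedback is a variant of the pointwise
min-norm formula of Freeman and Kokotovi\'c \cite{FK}; see \cite{Sanfelice}
for the use of such formulas outside a sublevel set. The truncation is the
familiar dead-zone device, and the hysteresis argument is that of
\cite{Prieur,SAP11}. Our contribution is the choice of $W$ for this problem,
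the resulting short argument, and an example showing that the restriction on
the hysteresis threshold used in the proof of \cite{SAP11} cannot be left out
of the statement. No result of the cited papers is used in the proofs.

Section \ref{sec:problem} recalls the setting and Section \ref{sec:main}
states the theorem. The example is in Section \ref{sec:example}. Section
\ref{sec:proof}, which does not depend on the example, contains the whole
proof, and Section \ref{sec:conclusion} concludes.

\section{Problem statement}\label{sec:problem}

The system under study is
\begin{equation}\label{eq:system}
\left\{\begin{array}{rcl}
\dot x_1&=&f_1(x_1,x_2)+h_1(x_1,x_2,u),\\
\dot x_2&=&f_2(x_1,x_2)u+h_2(x_1,x_2,u),
\end{array}\right.
\end{equation}
with state $x=(x_1,x_2)\in\R^{n-1}\times\R$ and input $u\in\R$. We abbreviate
it as $\dot x=f_h(x,u)$. The four functions are locally Lipschitz, $f_2$ has
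no zero, and $f_1$, $h_1$, $h_2$ vanish at the origin.

We write $s^+=\max\{s,0\}$ and $s^-=\max\{-s,0\}$. The closed unit ball is
$\B$, and $|x|_S$ is the distance from $x$ to a set $S$. A continuous
nonnegative function is \emph{proper} if its sublevel sets are compact.

\subsection{Assumptions}

The three assumptions are those of \cite{SAP11}. The first one provides the
local controller.

\begin{assumption}[Local stabilizability]\label{as:local}
There are a positive definite, proper, $\Class^1$ function
$V_\ell:\R^n\to\Ras$, a continuous $\varphi_\ell:\R^n\to\R$ and $v_\ell>0$
with
\[
\partial_xV_\ell(x)\cdot f_h(x,\varphi_\ell(x))<0
\quad\text{whenever }0<V_\ell(x)\leq v_\ell .
\]
\end{assumption}

The second one provides a virtual control $\psi_1$ for the first equation,
together with bounds on the perturbations.

\begin{assumption}[Bounds]\label{as:bounds}
There are a positive definite, proper, $\Class^1$ function
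$V_1:\R^{n-1}\to\Ras$, a $\Class^1$ function $\psi_1:\R^{n-1}\to\R$ with
$\psi_1(0)=0$, a locally Lipschitz $\alpha$ of class $\mathcal K^\infty$, a
continuous $\Psi:\R^n\to\R$, and constants $\varepsilon\in(0,1)$ and $M>0$
such that, for all $(x_1,x_2,u)$,
\begin{enumerate}
\item $\partial_{x_1}V_1(x_1)\cdot f_1(x_1,\psi_1(x_1))
      \leq-\alpha(V_1(x_1))$;
\item $|h_1(x_1,x_2,u)|\leq\Psi(x_1,x_2)$ and
\[
\partial_{x_1}V_1(x_1)\cdot h_1(x_1,\psi_1(x_1),u)
\leq(1-\varepsilon)\alpha(V_1(x_1))+\varepsilon\alpha(M);
\]
\item $|\partial_{x_2}h_1(x_1,x_2,u)|\leq\Psi(x_1,x_2)$ wherever this
      derivative exists;
\item $|h_2(x_1,x_2,u)|\leq\Psi(x_1,x_2)$.
\end{enumerate}
\end{assumption}

The third one links the first two through the compact set
\[
\A=\{x\in\R^n:\ V_1(x_1)\leq M,\ x_2=\psi_1(x_1)\}.
\]

\begin{assumption}[Inclusion]\label{as:inclusion}
$\max_{\A}V_\ell<v_\ell$.
\end{assumption}

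\subsection{Class of controllers}

We only need hybrid feedback laws $\HF$ with two modes $q\in Q=\{1,2\}$. Each
mode has closed sets $C_q$ and $D_q$ covering $\R^n$ and a continuous function
$\varphi_q:C_q\to\R$. The closed loop is
\begin{equation}\label{eq:hybrid}
\left\{\begin{array}{rcll}
\dot x&=&f_h(x,\varphi_q(x)),&x\in C_q,\\
q&\mapsto&3-q,&x\in D_q.
\end{array}\right.
\end{equation}
A \emph{solution} $(x,q)$ is parametrized by the time $t$ and the number $j$
of past jumps. For fixed $j$, the time ranges over an interval on which $q$ is
constant. If this interval is not a single point, $x$ stays in $C_q$ and
solves the differential equation on it. A jump is allowed when $x\in D_q$; it
changes the mode and leaves $t$ and $x$ unchanged. A solution is
\emph{maximal} if it has no proper extension. Solutions need not be unique.

A nonempty bounded set $S\subset\R^n$ is \emph{globally asymptotically stable}
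if
\begin{itemize}
\item for each $\eta>0$ there is $\eta'>0$ such that every solution starting
with $|x|_S\leq\eta'$ satisfies $|x|_S\leq\eta$ throughout;
\item solutions exist from every initial condition, and along each maximal one
$|x|_S\to0$ as $t$ tends to its supremum.
\end{itemize}
The same definition applies to a differential equation with continuous
right-hand side. In that case it makes every maximal solution bounded, and
hence defined for all $t\geq0$.

\section{Main result}\label{sec:main}

The global controller is supplied by the following statement, which is
\cite[Proposition 3.1]{SAP11}.

\begin{prop}\label{prop:global}
Let Assumption \ref{as:bounds} hold and let $a>0$. There is a continuous
$\varphi_g:\R^n\to\R$ such that some subset of $\A+a\B$ is globally
asymptotically stable for $\dot x=f_h(x,\varphi_g(x))$.
\end{prop}

An explicit choice is given in \eqref{eq:feedback} below. The main theorem of
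\cite{SAP11} joins such a controller to the local one.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:local}, \ref{as:bounds} and \ref{as:inclusion} hold,
and let $\tilde v_\ell$ be any number with
\begin{equation}\label{eq:threshold}
\max_{\A}V_\ell<\tilde v_\ell<v_\ell .
\end{equation}
For every small enough $a>0$, and every $\varphi_g$ with the property stated
in Proposition \ref{prop:global}, the hybrid feedback law $\HF$ given by
\begin{equation}\label{eq:sets}
C_1=\{V_\ell\leq v_\ell\},\qquad C_2=\{V_\ell\geq\tilde v_\ell\},\qquad
D_q=\overline{\R^n\setminus C_q},
\end{equation}
and by $\varphi_1=\varphi_\ell$, $\varphi_2=\varphi_g$, makes the origin
globally asymptotically stable for \eqref{eq:hybrid}. Each maximal solution is
defined for all $t\geq0$ and jumps at most twice.
\end{thm}

\begin{note}
The statement of \cite[Theorem 1]{SAP11} asks only for
$0<\tilde v_\ell<v_\ell$. Its proof, however, begins by choosing $a$ with
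$\max_{\A+a\B}V_\ell<\tilde v_\ell$, which is possible exactly when the first
inequality in \eqref{eq:threshold} holds. In \cite[Theorem 1]{SAP13} only the
existence of a suitable threshold is asserted. Theorem \ref{thm:main} thus
covers every threshold covered by the original proof. The next section shows
that the statement with an unrestricted threshold is false, however the
continuous function $\varphi_g$ is chosen.
\end{note}

\section{Illustration}\label{sec:example}

Fix a smooth function $h:\R^2\to[0,1]$ with $h(x_2,u)=0$ for
$x_2^2+u^2\leq8$ and $h(x_2,u)=1$ for $x_2^2+u^2\geq9$. Consider the planar
system
\begin{equation}\label{eq:example}
\left\{\begin{array}{rcl}
\dot x_1&=&-x_1+h(x_2,u),\\
\dot x_2&=&u-3h(x_2,u).
\end{array}\right.
\end{equation}
It is of the form \eqref{eq:system} with $f_1=-x_1$, $f_2=1$, $h_1=h$ and
$h_2=-3h$.

Assumption \ref{as:local} holds with $V_\ell=|x|^2$, $\varphi_\ell=-x_2$ and
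$v_\ell=4$, because the closed loop is $\dot x=-x$ on $\{V_\ell\leq4\}$.
Assumption \ref{as:bounds} holds with $V_1=x_1^2$, $\psi_1=0$, $\alpha(s)=2s$,
$\varepsilon=1/2$, $M=1$ and the constant
$\Psi=\max\{3,\sup|\partial_{x_2}h|\}$. Indeed, the second inequality of item
2 reads $2x_1h\leq x_1^2+1$. Finally $\A=[-1,1]\times\{0\}$ and
$\max_\A V_\ell=1$, so Assumption \ref{as:inclusion} holds.

Theorem \ref{thm:main} therefore gives a global hybrid stabilizer for each
$\tilde v_\ell\in(1,4)$. All the smaller thresholds fail.

\begin{lem}\label{lem:example}
For system \eqref{eq:example} with the data above, let
$0<\tilde v_\ell\leq1$ and define $C_q$, $D_q$ by \eqref{eq:sets}. For every
continuous $\varphi_2:C_2\to\R$, the closed loop \eqref{eq:hybrid} has a
maximal solution with $x_1\equiv1$.
\end{lem}

\begin{proof}
The line $x_1=1$ lies in $C_2$. Put $p(s)=\varphi_2(1,s)-3$. If $p(s_0)=0$ for
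some $s_0$, then $(1,s_0)$ is an equilibrium in mode 2, since $h(s_0,3)=1$.

Otherwise $p$ has a constant sign $\sigma\in\{-1,1\}$. Take a maximal forward
solution of $\dot s=p(s)$ with $s(0)=3\sigma$. Then $|s(t)|\geq3$, so $h=1$
along it, and $x(t)=(1,s(t))$, $q=2$ solves \eqref{eq:hybrid}. This solution
is maximal because it is defined for all $t\geq0$ or is unbounded.
\end{proof}

The same argument applies to any continuous feedback on $\R^2$. Hence
\eqref{eq:example} satisfies the three assumptions and yet has no globally
stabilizing continuous static state feedback.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We use Lyapunov's argument in the following form, which does not require
uniqueness of solutions.

\begin{lem}\label{lem:lyapunov}
Let $F:\R^n\to\R^n$ be continuous, $U:\R^n\to\Ras$ proper and $\Class^1$, $C$
closed and $r\geq0$. Suppose that $\partial_xU\cdot F<0$ on $C\cap\{U>r\}$.
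Along any solution of $\dot x=F(x)$ that stays in $C$, the quantity $(U-r)^+$
is nonincreasing. It tends to $0$ if the solution is defined for all $t\geq0$.
\end{lem}

\begin{proof}
The square of $(U-r)^+$ has a nonpositive time derivative. If $(U-r)^+$ had a
limit $m>0$ as $t\to\infty$, the solution would stay in the compact set
$C\cap\{r+m\leq U\leq U(x(0))\}$. There $\partial_xU\cdot F$ has a negative
maximum, which contradicts $U\geq0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:global}}

\begin{proof}
Set
\[
w=(V_1(x_1)-M)^+,\qquad z=x_2-\psi_1(x_1),\qquad W=\tfrac12(w^2+z^2).
\]
The function $W$ is $\Class^1$ and proper, and its zero set is $\A$. It
therefore has a positive minimum on $\{|x|_\A\geq a\}$. Fix $\delta>0$ below
this minimum, so that $S=\{W\leq\delta\}\subset\A+a\B$.

\emph{The inequality.} By item 3 of Assumption \ref{as:bounds}, replacing
$x_2$ by $\psi_1(x_1)$ changes $f_1+h_1$ by at most
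\[
\rho(x)=|f_1(x_1,x_2)-f_1(x_1,\psi_1(x_1))|
+\Big|\int_{\psi_1(x_1)}^{x_2}\Psi(x_1,s)\,ds\Big|,
\]
whatever the value of $u$. Along \eqref{eq:system} we have
$\dot W=w\dot V_1+z\dot z$, with $w\geq0$ and
$\dot z=f_2u+h_2-\partial_{x_1}\psi_1\cdot(f_1+h_1)$. Items 1, 2 and 4 thus
give, for all $x$ and $u$,
\begin{equation}\label{eq:key}
\dot W\leq b(x)+zf_2(x)u,
\end{equation}
where
\[
b=w\Big(\varepsilon[\alpha(M)-\alpha(V_1)]+|\partial_{x_1}V_1|\,\rho\Big)
+|z|\Big(\Psi+|\partial_{x_1}\psi_1|\,(|f_1|+\Psi)\Big).
\]
All we need to know about $b$ is that it is continuous and that
\begin{equation}\label{eq:sign}
b<0\quad\text{wherever } z=0 \text{ and } W>0 .
\end{equation}
This holds because at such points $\rho=0$, $w>0$ and $V_1>M$.

\emph{The feedback.} Define
\begin{equation}\label{eq:feedback}
\varphi_g=-\frac{z}{f_2}
\left(1+\frac{b^+}{z^2+b^-+(\delta-W)^+}\right).
\end{equation}
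By \eqref{eq:sign}, the three nonnegative terms of the inner denominator never
vanish together, so $\varphi_g$ is continuous on $\R^n$. Take $u=\varphi_g(x)$
in \eqref{eq:key} at a point where $W\geq\delta$. If $b<0$, then
$\dot W\leq b-z^2<0$. If $b\geq0$, then the denominator equals $z^2$, which is
therefore positive, and $\dot W\leq b-z^2-b<0$.

Apply Lemma \ref{lem:lyapunov} with $U=W$, $r=\delta$ and $C=\R^n$. Maximal
solutions, which exist by Peano's theorem, are bounded and hence defined for
all $t\geq0$, and $(W-\delta)^+$ decreases to $0$ along them. Since $W$ is
proper, the sets $\{W\leq\delta+\eta\}$, $\eta>0$, form a basis of
neighborhoods of $S$. Thus $S$ is globally asymptotically stable.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
By \eqref{eq:threshold}, the open set $\{V_\ell<\tilde v_\ell\}$ contains the
compact set $\A+a\B$ for every small enough $a>0$. Fix such an $a$ and a
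corresponding $\varphi_g$. Every maximal solution of
$\dot x=f_h(x,\varphi_g(x))$ is bounded and eventually enters this open set,
which is the complement of $C_2$. So each flow in mode 2 is bounded and lasts
a finite time. Each flow in mode 1 stays in the compact set $C_1$, and Lemma
\ref{lem:lyapunov} applies to it with $U=V_\ell$, $r=0$ and $C=C_1$.

Note that $D_1\subset\{V_\ell\geq v_\ell\}$ and
$D_2\subset\{V_\ell\leq\tilde v_\ell\}$. Once $q=1$ and
$V_\ell\leq\tilde v_\ell$, the function $V_\ell$ cannot increase, so $D_1$ is
never reached and no further jump occurs. This is the situation after any jump
from mode 2. Hence a solution jumps at most twice.

\emph{Stability.} A solution starting with $V_\ell<\tilde v_\ell$ starts
outside $C_2$, so it must be in mode 1 before $x$ can move. By the previous
paragraph $V_\ell$ never increases along it. Since $V_\ell$ is positive
definite and proper, the origin is stable.

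\emph{Attractivity.} A solution can be started or continued from any $(x,q)$.
Indeed, either $x\in D_q$ and it can jump, or $x$ lies in the open set
$\R^n\setminus D_q\subset C_q$ and it can flow, by Peano's theorem. Now
consider the last time interval of a maximal solution. On it $x$ is bounded,
and hence so is $\dot x$. If this interval were bounded, $x$ would have a
limit at its right end, from which the solution could be continued. So the
interval is unbounded. Its mode must then be 1, and Lemma \ref{lem:lyapunov}
gives $V_\ell\to0$, that is, $x\to0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With a Lyapunov function that vanishes exactly on $\A$, the design of the
global controller reduces to the inequality \eqref{eq:key}, the sign condition
\eqref{eq:sign} and the formula \eqref{eq:feedback}. It involves no derivative
of $f_1$, no Lipschitz constant of $\alpha$ and no intermediate attractor.
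Under Assumptions \ref{as:local}--\ref{as:inclusion}, the hysteresis then
stabilizes the origin for every threshold in the range \eqref{eq:threshold}.
System \eqref{eq:example} shows that the lower bound of this range cannot be
relaxed in general.

\end{document}
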